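# A Counting Proof of the Approximation Theorem for p × q Array Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muthukrishnan and Suel showed how to cut an array into a grid of tiles of bounded cost, using at most $2+\epsilon$ times as many intervals on each axis as an optimal grid. We give a simpler proof, for every monotonic cost function and every fixed $\epsilon>0$. Each possible cut has an integer level that moves up and down, and the analysis consists of two short counts. When the dimensions of the optimal grid are given, this yields the original ratio and running time. When they are not, the same counts yield, within the original time bound, a short list of grids that contains one with the required dimensions. The smallest grid on the list has at most $(2+\epsilon)^2$ times the optimal number of tiles. For general monotonic costs, the list cannot be replaced by a single grid with the per-axis guarantee unless P = NP.

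## 1 Introduction

Data laid out in a two-dimensional array often has to be divided into pieces, none of which is too expensive. A convenient way to do so is by horizontal and vertical cuts that run across the whole array. Two examples show what is involved.

**Example 1 (Load Balancing):** *Each entry is a nonnegative amount of work, and a processor can handle $\delta$ units. The cuts define a $p\times q$ grid of tiles, one for each processor of a mesh. We want a small mesh in which every tile has sum at most $\delta$.*

**Example 2 (Choosing the Shape):** *Take the $n\times n$ identity matrix and $\delta=1$. Consecutive ones must be separated, which is possible exactly when $p+q\ge n+1$. An $n\times1$ grid needs only $n$ tiles, while a square grid needs about $n^2/4$. Thus the choice of $p$ and $q$ matters as much as the position of the cuts.*

This paper gives a new proof of the main approximation theorem for such problems, due to Muthukrishnan and Suel [12]. Like their algorithm, ours repeatedly finds an overloaded tile and promotes the possible cuts through it. The change is that all cuts are also demoted on a fixed schedule. The demotions are frequent enough to keep the grid small. They are also rare enough that the cuts of an optimal grid, taken together, keep rising. Since no cut can rise above a fixed ceiling, the process stops.

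## 2 Problem Definition

**Tiles and Partitionings:** The input is an $m\times n$ array with $N=mn\ge2$ entries. A *tile* is a rectangular subarray. There are $m-1$ horizontal *lines* between consecutive rows and $n-1$ vertical lines between consecutive columns. A $p\times q$ *partitioning* selects $p-1$ horizontal and $q-1$ vertical lines as *dividers*.

On each axis, the dividers split the other lines into runs, possibly empty, which we call *strips*. A tile of the partitioning corresponds to one horizontal and one vertical strip. The lines that cross the tile are exactly the lines of these two strips.

**Hefts:** Each tile $r$ has a cost $h(r)$, its *heft*, which can be evaluated in time $\tau\ge1$. As in [12], we assume that the heft is *monotonic*: $r\subseteq r'$ implies $h(r)\le h(r')$. In Example 1, prefix sums give $\tau=O(1)$ after $O(N)$ preprocessing.

Given a bound $\delta$, a tile is *heavy* if its heft exceeds $\delta$, and a partitioning is *feasible* if it has no heavy tile. We assume that some partitioning is feasible. Monotonicity is used only through the following fact.

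> $(*)$ Every heavy tile is crossed by a divider of every feasible partitioning.

Indeed, a tile that no divider crosses lies inside a tile of the partitioning.

**Problem Statement:** A *shape* $(p_0,q_0)$ is *feasible* if there is a feasible $p\times q$ partitioning with $p\le p_0$ and $q\le q_0$. Let $T$ be the minimum of $p_0q_0$ over all feasible shapes, and call the shapes attaining it *optimal*. A $p\times q$ partitioning *approximates* $(p_0,q_0)$ if it is feasible and
$$p\le(2+\epsilon)p_0,\qquad q\le(2+\epsilon)q_0 .$$
It suffices to treat rational $\epsilon\in(0,1]$. As in [12], $\epsilon$ is a constant, and operations on words of $O(\log N)$ bits take unit time.

## 3 Contributions of this Paper

Theorem 1 of [12] states that, for monotonic hefts, a $p\times q$ partitioning approximating an optimal shape can be computed in time
$$O\big((m+n+pq\tau)\cdot\max(p,q)\log N\big).\tag{1}$$
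Its proof first treats a given shape and then searches for the shape. We follow the same order. All our algorithms are deterministic and work for every monotonic heft.

1. **A given shape.** We approximate any given feasible shape, in time (1) when the shape is optimal (Theorem 1). This is the simplified proof. It consists of Lemmas 5.1 and 5.2. The printed statement in [12] mentions a $p_0\times p_0$ partitioning, and Corollary 1.1 covers that reading too.

2. **An unknown shape.** Within time (1), we compute $O(\log^2(2T))$ feasible partitionings that include an approximation of every optimal shape (Theorem 2). The smallest has at most $(2+\epsilon)^2T$ tiles. After rescaling $\epsilon$, this is the factor $4+\epsilon$ announced in [12]. This step needs more care than it receives there: the search in [12], stopped at its first success, need not approximate $T$ (see Section 6).

3. **A limitation.** One could read the theorem as asking, with no shape given, for a *single* output that approximates an optimal shape on both axes. We do not prove that version. For general monotonic hefts it would imply P = NP (Theorem 3).

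## 4 Related Work

**Hardness:** Grigni and Manne [8] proved NP-hardness for the problem of Example 1 with a prescribed shape. Hassin and Megiddo [9] proved it for *rectangle stabbing*, where given rectangles must be met by few horizontal and vertical lines. A recent preprint of Elbassioni, Gajjala and Ray [6] gives hardness of rectangle stabbing within every factor below 2.

**Algorithmic Results:** Khanna, Muthukrishnan and Skiena [10] approximated the number of dividers within $O(\log N)$. Gaur, Ibaraki and Krishnamurti [7] obtained the factor 2 for rectangle stabbing. Their rounding argument is very short, but it starts from a solution of a linear program, which here has a constraint for each heavy tile. It does not give the bound (1). Chu et al. [4] reach the factor $7/4$ for stabbing, in time exponential in the optimum.

**Techniques:** Reweighting the lines through a heavy tile, cutting greedily by weight, and trying geometrically spaced shapes all come from [12], which builds on Brönnimann and Goodrich [2] and Clarkson [5]. Our way of counting promotions against demotions is adapted from Littlestone's analysis of Winnow [11], with demotions triggered by a clock instead of by mistakes. Agarwal and Pan [1] group reweighting steps into logarithmically many phases. Chan and He [3] use periodic rescaling of integer weights and, in another algorithm, unequal update rates. Subsection 5.3 uses such phases and rates.

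## 5 Approximation Algorithms

We first define the weights, then treat a given shape, and finally remove the need to know the shape.

### 5.1 Preliminaries

Consider a shape $(p_0,q_0)$. We may assume $p_0\le m$ and $q_0\le n$, since decreasing larger values to $m$ and $n$ does not affect feasibility. Put $k=\lceil20/\epsilon\rceil$ and define two *periods*
$$P=\lfloor(2+1/k)p_0\rfloor-1,\qquad Q=\lfloor(2+1/k)q_0\rfloor-1 .$$
These are positive integers. We need only the following bounds and their analogues for $Q$:
$$P\ge(2+1/k)(p_0-1),\qquad (1+6/k)(P+1)\le(2+\epsilon)p_0.\tag{2}$$

Each axis has an integer parameter $K\ge k$ and a *threshold* $U=K^2N$. Until Subsection 5.3, we take $K=k$ on both axes.

**Definition 5.1** *Each line has an integer* level*, which may be negative. A line at level $i$ has* weight *$a_i$, where $a_i=0$ for $i\le0$ and $a_{i+1}=a_i+\lfloor a_i/K\rfloor+1$ for $i\ge0$. The weight of a set of lines is the sum of their weights.*

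Thus, for every integer $i$,
$$(1+1/K)\,a_i\;\le\;a_{i+1}\;\le\;(1+1/K)\,a_i+1.\tag{3}$$
The *ceiling* $L$ is the first level whose weight is at least $U$. Since $a_1=1$ and the weight at least doubles every $K$ levels, $L=O(K\log U)$. We write $L_h$ and $L_v$ for the ceilings of the two axes.

To *cut* a run of lines *at* a value $V$, scan it while adding up the weights. Whenever the sum reaches or exceeds $V$, make the current line a divider and reset the sum to zero. All resulting strips weigh less than $V$, and a run of weight $W$ receives at most $W/V$ dividers.

### 5.2 Approximating a Given Shape

**Algorithm *Up-Down*.**

1. Set every level to 0.
2. For $t=1,2,\dots$:
   - (a) Discard the old dividers and cut each axis at $U$.
   - (b) If no tile is heavy, return the partitioning. Otherwise choose a heavy tile and *raise* its two strips, that is, add 1 to the level of each of their lines.
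   - (c) If $P$ divides $t$, lower all $m-1$ horizontal lines by one level. If $Q$ divides $t$, lower all $n-1$ vertical lines by one level.

**Analysis of the Algorithm.** We count weight to bound the number of dividers, and we count levels to bound the number of iterations. Both lemmas hold for any choice of $K$ on each axis. The only property of Step (2a) they use is that a strip weighs less than $U$ just before it is raised.

**Lemma 5.1** *A raise adds at most $\Delta=(K+1)N$ to the weight of a strip. The total horizontal weight never exceeds $(1+1/K)^2PU$, and the same holds vertically with $Q$ in place of $P$.*

**Proof:** By (3), a raise adds at most $U/K+N=\Delta$, and a lowering multiplies the total by at most $K/(K+1)$. Suppose a period of $P$ iterations begins with total at most $KP\Delta$, as the first one does. Its $P$ raises bring the total to at most $(K+1)P\Delta=(1+1/K)^2PU$. The lowering at its end brings the total back to at most $KP\Delta$. ■

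**Lemma 5.2** *No level ever exceeds the ceiling. If $(p_0,q_0)$ is feasible, at most $(2k+1)(p_0L_h+q_0L_v)$ iterations are completed.*

**Proof:** A line at the ceiling weighs at least $U$, so it cannot be raised.

Fix a feasible partitioning with at most $p_0-1$ horizontal and $q_0-1$ vertical dividers, and let $S$ be the sum of their levels. By $(*)$, every completed iteration raises one of them. Hence, by (2), after $t$ iterations
$$p_0L_h+q_0L_v\;\ge\;S\;\ge\;t-(p_0-1)\frac tP-(q_0-1)\frac tQ\;\ge\;\frac{t}{2k+1}.\qquad■$$

**Theorem 1** *Let the heft be monotonic and let $\epsilon$ be fixed. Given $\delta$ and a shape $(p_0,q_0)$, one can either compute a partitioning that approximates the shape or correctly report that the shape is infeasible, in time*
$$O\big((m+n+p_0q_0\tau)(p_0+q_0)\log N\big).$$

**Proof:** Run *Up-Down* with $K=k$, and report infeasibility if the bound of Lemma 5.2 is exceeded. By Lemma 5.1 and (2), every partitioning formed has
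$$p\le1+(1+1/k)^2P\le(2+\epsilon)p_0,$$
and likewise for $q$. The ceilings are $O(\log N)$, so there are $O((p_0+q_0)\log N)$ iterations. Each takes $O(p_0q_0)$ heft evaluations and, with $a_1,\dots,a_L$ tabulated, $O(m+n)$ operations on integers of $O(\log N)$ bits. ■

If the shape is optimal, then $pq\ge p_0q_0$. Together with $p\le3p_0$ and $q\le3q_0$, this gives $p\ge p_0/3$ and $q\ge q_0/3$. The running time is then (1).

To search for a shape, put $\gamma=1+\epsilon/4$, so that $(2+\epsilon/4)\gamma\le2+\epsilon$. For every positive integer $x$, the exponent $i=\lceil\log_\gamma x\rceil$ satisfies
$$x\le\lfloor\gamma^i\rfloor\le\gamma^i<\gamma x.\tag{4}$$

**Corollary 1.1** *Under the same assumptions, let $p_0$ be least such that $(p_0,p_0)$ is feasible. This shape can be approximated in time $O((m+n+p_0^2\tau)\,p_0\log N)$ without knowing $p_0$.*

**Proof:** Apply Theorem 1 with accuracy $\epsilon/4$ to $(\lfloor\gamma^i\rfloor,\lfloor\gamma^i\rfloor)$ for $i=0,1,\dots$ until it returns a partitioning. By (4), this happens while $\gamma^i<\gamma p_0$. The running times are bounded by a geometric series. ■

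### 5.3 Approximating the Number of Tiles

To minimize the number of tiles, we must try narrow shapes such as $(T,1)$ even when the optimum turns out to be square. Theorem 1 is too slow on these shapes to give (1). We therefore move the dividers less often, and reuse the two lemmas unchanged.

**The Algorithm:** Take $K=k^2Q$ for the horizontal lines and $K=k^2P$ for the vertical lines. On each axis put $V=(1-2/k)U$. Group the iterations into *phases* of length $PQ$, and replace Step (2a) by the following.

- (a′) At the start of a phase, discard the old dividers and cut each axis at $V$. In other iterations, keep the dividers, and cut at $V$ any strip that has been raised $K/k$ times since it was created. Its pieces count as new strips, even if there is only one.

**Lemma 5.3** *With these changes, Theorem 1 holds with running time $O((m+n+p_0q_0\tau)\log N)$.*

**Proof:** A new strip weighs less than $V$. It is raised at most $K/k$ times, and each raise adds at most $\Delta\le2U/K$. By induction its weight stays below $U$, so Lemmas 5.1 and 5.2 apply.

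*Size.* Since $U\le2V$, cutting a strip adds at most one divider. A phase cuts at most $PQ/(kQ)=P/k$ horizontal strips. Using $k\ge20$ and (2),
$$p\;\le\;1+\frac{(1+1/k)^2}{1-2/k}\,P+\frac Pk\;\le\;1+(1+6/k)P\;\le\;(2+\epsilon)p_0 .$$
The bound on $q$ is symmetric.

*Finding heavy tiles.* Now $L_h=O(Q\log N)$ and $L_v=O(P\log N)$. The limit from Lemma 5.2 is therefore $O(PQ\log N)$ iterations, or $O(\log N)$ phases. A phase creates $O(P)$ horizontal and $O(Q)$ vertical strips, hence $O(PQ)$ tiles. Evaluate each tile once, when it is created. Keep the heavy ones on a stack, and discard the top entry whenever one of its strips no longer exists. The total cost is $O(PQ\tau\log N)$.

*Maintaining levels.* After $t$ iterations, the level of a horizontal line is its number of raises minus $\lfloor t/P\rfloor$. Record a raise in a counter for the strip, and add this counter to the lines of the strip only when it is cut or discarded. Weights are needed only at those moments.

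A horizontal line is raised at most $L_h+t/P=O(Q\log N)$ times. It is visited at most once per $kQ$ raises, and once per phase, so $O(\log N)$ times in all. Vertical lines are symmetric. Including the weight tables, this costs $O((m+n)\log N)$. ■

**Theorem 2** *Let the heft be monotonic, let $\epsilon$ be fixed, and suppose that a feasible partitioning exists. Without being given a shape, one can compute a list of $O(\log^2(2T))$ feasible partitionings that includes an approximation of every optimal shape. The smallest has at most $(2+\epsilon)^2T$ tiles. The running time is*
$$O\big((m+n+T\tau)\log^2(2T)\log N\big),$$
*which is within (1) for every $p\times q$ partitioning on the list.*

**Proof:** In stage $s=0,1,\dots$, apply Lemma 5.3 with accuracy $\epsilon/4$ to all shapes $(\lfloor\gamma^i\rfloor,\lfloor\gamma^j\rfloor)$ with $i,j\ge0$ and $i+j=s$. Add the returned partitionings to the list. Stop after stage $s$ if some listed partitioning has at most $\gamma^{s-2}$ tiles.

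Let $(p_0,q_0)$ be optimal, and let $i,j$ be its exponents from (4). Then $\gamma^{i+j-2}<T$, so the search does not stop before completing stage $i+j$. That stage lists an approximation of $(p_0,q_0)$, which has at most $(2+\epsilon)^2T$ tiles.

Hence the search stops with $\gamma^s=O(T)$. It makes $O(\log^2(2T))$ calls, each on a shape with product $O(T)$. Finally, every feasible partitioning has $pq\ge T$, so $\log^2(2T)=O(\sqrt T)=O(\max(p,q))$. ■

### 5.4 Relationship to the Earlier Proof

In [12], weights only grow, and termination follows by comparing two exponentials. The total weight is bounded from above. The weight of the optimal dividers is bounded from below by convexity, after choosing the axis that received at least half of their updates. A logarithmic inequality separates the two growth rates. The growing weights then require a further argument about floating-point approximation.

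Scheduled lowering removes each of these steps. Lemma 5.1 never mentions the optimum. Lemma 5.2 is one linear count over both axes, in which the factor 2 appears as the number of terms subtracted. The weights are small integers, so the analysis applies to the computation exactly as it is performed.

## 6 An NP-Hardness Result

We now explain why Theorem 2 returns a list. Nothing in Section 5 depends on this section.

We use the following result of Hassin and Megiddo [9]. Given finitely many axis-parallel rectangles, possibly degenerate, and an integer $\kappa$, it is NP-hard to decide whether at most $\kappa$ horizontal and vertical lines can meet them all.

Suppose that some tiles of an array are *marked*. Let the heft of a tile be the number of marked tiles it contains, and let $\delta=0$. This heft is monotonic, and a partitioning is feasible exactly when its dividers cross every marked tile.

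Our gadget has two parts, placed on disjoint rows and columns. The first is a column of $M-1$ disjoint marked $2\times1$ tiles, which forces $M-1$ horizontal dividers. The second is an $R\times(M-1)$ grid of disjoint marked $2\times2$ tiles. It forces either all $R$ horizontal lines or all $M-1$ vertical lines through these tiles. The minimal shapes of the gadget are thus $(M,M)$ and $(M+R,1)$.

Taking $R=\lceil M^{3/2}\rceil$ with $M$ large shows why the order of the search matters. A search that increases $p_0$, tries $q_0\le p_0$ as in [12], and stops at its first success returns $p=O(M)$. It therefore uses at least $M^2$ tiles, although $T=O(M^{3/2})$.

**Theorem 3** *Unless P = NP, no polynomial-time algorithm can, given an array with marked tiles and no shape, always output a single feasible $p\times q$ partitioning with $p\le3p_0$ and $q\le3q_0$ for some optimal shape $(p_0,q_0)$.*

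**Proof:** In a stabbing instance, only lines through the sides of rectangles are needed. We may therefore view the rectangles as marked tiles in an array with at most $\ell$ lines per axis, where $\ell\ge2$. Each is crossed by a horizontal line, and we may assume $0\le\kappa\le\ell$. Add the gadget on new rows and columns, with
$$M=\ell^2+\ell+2,\qquad B=M^2+\kappa M+\ell^2+1,\qquad R=B-M.$$

Whenever $a$ horizontal and $b$ vertical lines stab the rectangles, with $0\le a,b\le\ell$, the shapes $(M+a,M+b)$ and $(B+a,1+b)$ are feasible. Every optimal shape has one of these two forms.

The best shape of the second form has $b=0$ and between $B$ and $B+\ell$ tiles. A shape of the first form has $M^2+(a+b)M+ab$ tiles. This is less than $B$ if $a+b\le\kappa$, and more than $B+\ell$ otherwise.

If $\kappa$ lines suffice, every optimal shape has the first form. The output then has $p\le6M<R$, so the gadget forces $q\ge M>3$. If they do not suffice, every optimal shape has $q_0=1$, and the output has $q\le3$. The value of $q$ thus decides the instance. ■

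## 7 Concluding Remarks

We have derived the $(2+\epsilon)$-approximation for monotonic hefts from one count of weights and one count of levels. For a given shape in a fixed dimension $d$, the argument of Subsection 5.2 applies with $d+1/k$ in place of $2+1/k$ in the periods. The level count becomes $S\ge t/(dk+1)$, and the ratio on each axis is $d+\epsilon$ for large enough $k$. We have not treated the other theorems of [12], such as those on the sum of the hefts.

The proof still uses weights that grow geometrically with the level. It would be interesting to know whether the same ratio and running time can be reached by an equally short argument with no weights at all.
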